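# Optimal ADI Step Counts for Algebraic Riccati Equations with Symmetric System Matrix and Large Output Weight

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines the worst-case number of shifted block solves (ADI steps) needed for an algebraic Riccati equation with output weight $\gamma$ and a symmetric system matrix with spectrum in a fixed negative interval. Let $L(\varepsilon)$ be the classical ADI step count for a Lyapunov equation with tolerance $\varepsilon$. Computing the solution or the feedback to accuracy $\varepsilon$, or a feedback with relative excess cost $\varepsilon^2$, takes $L(\varepsilon)+L(\min\{\varepsilon,1/\gamma\})$ steps. Methods that generate their right-hand sides from the output matrix, as Newton-ADI and RADI do, need $2L(\varepsilon)+2L(1/\gamma)$ steps. A stabilizing approximation with normalized residual $\varepsilon$ takes $2L(\varepsilon)$ steps, however large $\gamma$ is.

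These counts are sharp up to an additive $O(\log\log(\gamma/\varepsilon))$ among deterministic adaptive algorithms in exact arithmetic. The worst case is taken over all dimensions and numbers of inputs and outputs, and $\gamma$ and $1/\varepsilon$ must exceed a fixed power of $\log(\gamma/\varepsilon)$. The terms in $\gamma$ are needed even for one input and one output, and even to come within a constant factor of the optimal cost.

## 1 Introduction

We study the cost of solving the large-scale continuous-time algebraic Riccati equation (CARE)

$$\mathcal R(X)=C^TC+A^TX+XA-XBB^TX=0 \tag{1.1}$$

with $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times r}$ and $C\in\mathbb R^{p\times n}$. Its stabilizing solution is $X_*$, and the optimal feedback is $K_*=X_*B$. We call a bound $\gamma\ge\|B\|\|C\|$ the output weight. Low-rank solvers spend most of their time on block systems with matrices $A^T+qI$, and we ask how many such systems must be solved.

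The question comes from the work of Benner, Heinkenschloss, Saak and Weichelt [6]. They combine inexact Kleinman–Newton steps with a line search and measure the result by its total number of ADI steps. In one of their examples this total is 73, 78, 75 and 72 when the output is scaled by $1$, $10^2$, $10^4$ and $10^6$ [6, Table 7]. Their iteration stops on the normalized residual, and its iterates are not guaranteed to be stabilizing. It is natural to ask how much further the count can be reduced, and whether a large output weight really costs nothing.

We answer both questions for symmetric $A$ with spectrum in $[-\kappa,-1]$. Let $L(\varepsilon)\approx\pi^{-2}\log(4\kappa)\log(1/\varepsilon)$ be the ADI step count for a Lyapunov equation. The optimal worst-case counts are as follows.

| Goal | Algorithms | Steps |
|---|---|---|
| $X_*$ or $K_*$ to accuracy $\varepsilon$, or excess cost $\varepsilon^2$ | all | $L(\varepsilon)+L(\min\{\varepsilon,1/\gamma\})$ |
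| the same | right-hand sides generated from $C^T$ | $2L(\varepsilon)+2L(1/\gamma)$ |
| stabilizing $X\succeq0$ with normalized residual $\varepsilon$ | all | $2L(\varepsilon)$ |

The lower bounds concern deterministic algorithms. They let $p$ and $r$ grow like $\log(\gamma/\varepsilon)$, and they require $\gamma$ and $1/\varepsilon$ to exceed a power of this logarithm (Theorem 7). The terms in $\gamma$ remain necessary for $p=r=1$ (Theorem 8).

Thus stability and a small residual can be guaranteed at a cost independent of $\gamma$, but good closed-loop performance cannot. Moreover, for $\gamma\ge1/\varepsilon$, Newton-ADI [6], RADI [4] and the rational Krylov method [18] need, to leading order, at least twice the optimal number of steps in the worst case. No choice of shifts, forcing terms or step sizes removes this factor. The optimum is attained by using each shifted matrix for $B$ as well as for $C^T$.

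The ingredients of the optimal method are known. Galerkin projection for (1.1) and its backward error interpretation appear in [10, 17, 18]. Projection onto the sum of two Gramian spaces is due to Penzl [16], and the doubled approximation order of two-sided spaces is standard in model reduction [9]. Lyapunov solves are reused for Riccati equations in [15, 21].

The closest analyses are that of Druskin et al. [8] for Lyapunov equations and that of Simoncini [17], whose Riccati error bound involves the residual and the closed-loop Lyapunov operator. Low-rank approximability is studied in [3], solvers are compared experimentally in [5], and quantum query bounds for a different oracle are given in [20]. We are not aware of earlier sharp bounds in $\gamma$ for the number of shifted solves.

Section 2 collects properties of the CARE, and Section 3 states the cost model and the main theorems. The upper bounds are proved in Section 4 and the lower bounds in Section 5.

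**Notation.** The symbol $\|\cdot\|$ denotes the Euclidean, spectral or $L^2(0,\infty)$ norm, and $\|F\|_\infty=\sup_{\operatorname{Re}s\ge0}\|F(s)\|$. We write $s-A$ for $sI-A$ and $\mathbf 1$ for a vector of ones. The Laplace transform $\hat f$ of $f\in L^2(0,\infty)$ satisfies

$$\|\hat f(s)\|\le\|f\|/\sqrt{2\operatorname{Re}s}. \tag{1.2}$$

For a real polynomial $\varpi$, the space $\mathcal K_{\varpi,N}(A,B)$ is spanned by the columns of $A^i\varpi(A)^{-1}B$, $0\le i\le N$.

## 2 The Riccati Equation

Symmetry of $A$ is not needed in this section.

**Assumption 1** *We have $A+A^T\preceq-2I$, $\|A\|\le\kappa$, $C\ne0$ and $\|B\|\|C\|\le\gamma$, where $\gamma\ge1$.*

Then $\|e^{At}\|\le e^{-t}$, and $X_*$ is the only positive semi-definite solution of (1.1) [6, Sec. 2]. From (1.1) we obtain $\|X_*\|\le\|C\|^2/2$ and $\|K_*\|^2\le2\kappa\|C\|^2$. The scaling $(B,C,X)\mapsto(tB,C/t,X/t^2)$ allows us to take $\|C\|=1$ when convenient.

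We recall some standard facts; see [1], and [13] for the operator formulation. The output of $\dot x=Ax+Bu$, $y=Cx$ with initial state $x$ is $y=\Psi x+\mathbb Fu$. Here $(\Psi x)(t)=Ce^{At}x$, and $\mathbb F$ has the transfer function $G(s)=C(s-A)^{-1}B$. We call $z=(y,u)\in L^2$ a trajectory from $x$.

Let $P$ be the orthogonal projector onto the orthogonal complement of $\{(\mathbb Fu,u):u\in L^2\}$. The optimal trajectory is $z_*=(y_*,u_*)=Pz$, for any trajectory $z$ from $x$. It is characterized by $u_*=-\mathbb F^*y_*$, and

$$\|z_*\|^2=x^TX_*x,\qquad X_*x=\Psi^*y_*. \tag{2.1}$$

If $A_K=A-BK^T$ is stable, let $z_K$ be the closed-loop trajectory and define the cost matrix $X_K$ by $x^TX_Kx=\|z_K\|^2$. Then

$$x^T(X_K-X_*)x=\|z_K-z_*\|^2, \tag{2.2a}$$

$$A_K^T(X_K-X_*)+(X_K-X_*)A_K=-(K-K_*)(K-K_*)^T. \tag{2.2b}$$

The return difference $\psi(s)=I+K_*^T(s-A)^{-1}B$ satisfies Kalman's identity

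$$\psi^H\psi=I+G^HG\quad\text{on the imaginary axis}. \tag{2.3}$$

It is the only rational solution of (2.3) such that $\psi(\infty)=I$ and $\psi$, $\psi^{-1}$ are analytic in the closed right half plane. In particular, $\|\psi^{-1}\|_\infty\le1$ and $\|G\psi^{-1}\|_\infty\le1$.

The first lemma compares two systems without using the size of $B$.

**Lemma 2** *Let $A$ and $A'$ be stable, and mark the quantities of $(A',B,C)$ by a prime. Let $\delta_G=\|G'-G\|_\infty$, and let $z=(y,u)$ and $z'$ be the optimal trajectories from $x$. Then*

$$\|z'-z\|\le\sqrt2\,\delta_G\|z\|+\|P'((\Psi'-\Psi)x,0)\|. \tag{2.4}$$

*If $\Psi'x=\Psi x$, then*

$$\big|\,\|z'\|^2-\|z\|^2-2\langle y,(\mathbb F'-\mathbb F)u\rangle\big|\le2\delta_G^2\|z\|^2. \tag{2.5}$$

**Proof.** Set $e=((\Psi'-\Psi)x+(\mathbb F'-\mathbb F)u,0)$. Then $z+e$ is a trajectory of the primed system, so $z'=P'(z+e)$. Optimality of $z$ gives $\langle z,(\mathbb F'w,w)\rangle=\langle y,(\mathbb F'-\mathbb F)w\rangle$ for all $w$. Hence $\|(I-P')z\|\le\delta_G\|y\|$, and (2.4) follows from $z'-z=P'e-(I-P')z$.

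If $\Psi'x=\Psi x$, the expression in (2.5) is $\|e\|^2-\|(I-P')(z+e)\|^2$. Both terms lie in $[0,2\delta_G^2\|z\|^2]$. □

**Lemma 3** *Let Assumption 1 hold, let $p=r=1$, and let $Ae=-\alpha e$ with $\alpha>0$ and $Ce=1$. Then $k=K_*^Te$ and the optimal control from $e$ satisfy*

$$X_*e=(\alpha-A^T)^{-1}(C^T-kK_*),\qquad k=\frac{G(\alpha)}{\psi(\alpha)}\in[-1,1],\qquad \hat u_*(\alpha)=-\frac{G(\alpha)}{2\alpha\psi(\alpha)^2}.$$

**Proof.** Applying (1.1) to $e$ gives the first identity. Multiplying it by $B^T$ gives $k=G(\alpha)-k(\psi(\alpha)-1)$. Finally, $\hat u_*(s)=-\psi(s)^{-1}k/(s+\alpha)$. □

**Lemma 4** *Let Assumption 1 hold with $\|C\|=1$. If $X\succeq0$ and $\|\mathcal R(X)\|\le1/(2\gamma^2)$, then $\|X-X_*\|\le4\gamma^2\|\mathcal R(X)\|$.*

**Proof.** Let $K=XB$. Since $A^TX+XA\succeq-\frac32I$, we have $X\preceq I$. Furthermore,

$$A_K^TX+XA_K=\mathcal R(X)-C^TC-KK^T \tag{2.6}$$

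and $A_K^T+A_K\preceq-I+\gamma^2KK^T$. Thus $Y=I+\gamma^2X$ satisfies $A_K^TY+YA_K\preceq-I/2$, which gives $\int_0^\infty\|e^{A_Kt}x\|^2dt\le4\gamma^2\|x\|^2$. The same holds for $K_*$.

Now $\mathcal R(X)=A_K^T(X-X_*)+(X-X_*)A_{K_*}$. The integral formula for this Sylvester equation and the Cauchy–Schwarz inequality give the claim. □

## 3 The Number of ADI Steps

### 3.1 ADI Shifts

For shifts $q_1,\dots,q_\ell$ in the open left half plane, closed under conjugation, put

$$\varpi(\lambda)=\prod_{j=1}^\ell(\lambda+q_j),\qquad \mathfrak F(\lambda)=\prod_{j=1}^\ell\frac{\lambda-\bar q_j}{\lambda+q_j},\qquad\theta=1/\mathfrak F .$$

The function $\theta$ is analytic in the closed right half plane and has modulus one on the imaginary axis.

Fix $\kappa>1$, and let $\eta_\ell$ be the least possible value of $\max_{[-\kappa,-1]}|\mathfrak F|$. We use Zolotarev's solution of this problem [2, 19]. The optimal shifts are distinct points of $(-\kappa,-1)$. The corresponding $\theta$ takes the values $\pm\eta_\ell$ alternately at $\ell+1$ points of $[1,\kappa]$ that interlace its zeros. Moreover,

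$$\rho^{-\ell}\le\eta_\ell\le2\rho^{-\ell},\qquad \log\rho=\frac{\pi\,\mathrm K(1/\kappa)}{\mathrm K(\sqrt{1-\kappa^{-2}})}\ge\frac{\pi^2}{2\log(4\kappa)}, \tag{3.1}$$

where $\mathrm K$ is the complete elliptic integral of the first kind. ADI reduces the error of a symmetric Lyapunov equation by the factor $\eta_\ell^2$. Up to a bounded term, its step count is therefore

$$L(\varepsilon)=\frac{\log(1/\varepsilon)}{2\log\rho}.$$

### 3.2 Cost Model

Let $\mathcal P(\kappa,\gamma)$ be the set of all problems, of any sizes $n,p,r$, that satisfy Assumption 1 with $A=A^T$.

**Definition 5** *An algorithm is given $B$, $C$, $\kappa$, $\gamma$ and a tolerance, and it accesses $A$ only through steps. In a step it submits a real block $V$ and receives either $AV$, or $(A+qI)^{-1}V$ for a shift $q\in\mathbb C\setminus[1,\kappa]$ of its choice. A nonreal shift counts as two steps. The number of columns of $V$ obeys a bound that does not depend on $n$, but is otherwise arbitrary. All choices and the output are arbitrary deterministic functions of the data and the earlier results.*

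*The algorithm is one-sided if every submitted column lies in the span of the columns of $C^T$ and of the real and imaginary parts of earlier results.*

Conjugate pairs are counted in the same way in [6]. Newton-ADI and RADI, started from the zero feedback, are one-sided. Indeed, by the Sherman–Morrison–Woodbury formula, a solve with $A-KB^T+qI$ and right-hand side $W$ is one step with the block $[W\,|\,K]$. The extended and rational Krylov methods are one-sided as well. In all these cases the shifts may be fixed in advance or generated from earlier results.

**Definition 6** *For a tolerance $\varepsilon$, we consider the tasks of computing*

- **(X)** *$X$ with $\|X-X_*\|\le\varepsilon\|X_*\|$;*
- **(K)** *$K$ with $\|K-K_*\|\le\varepsilon\|C\|$;*
- **(J)** *a stabilizing $K$ with $\|X_K-X_*\|\le\varepsilon^2\|X_*\|$;*
- **(R)** *a stabilizing $X\succeq0$ with $\|\mathcal R(X)\|\le\varepsilon\|C\|^2$.*

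The square in (J) reflects the familiar fact that the excess cost is of second order in the error; see, e.g., [12].

### 3.3 Main Results

**Theorem 7** *For every $\kappa>1$ there is a constant $c$ with the following property. Let $\gamma\ge2$, $0<\varepsilon\le1/4$ and $\Lambda=\log(\gamma/\varepsilon)$, and assume*

$$\min\{\gamma,1/\varepsilon\}\ge\Lambda^c. \tag{3.2}$$

*Up to an additive error of at most $c\log\Lambda$, the least number of steps that suffices on all of $\mathcal P(\kappa,\gamma)$ is*

*(i) $L(\varepsilon)+L(\min\{\varepsilon,1/\gamma\})$ for each of the tasks (X), (K), (J);*

*(ii) $2L(\varepsilon)+2L(1/\gamma)$ for each of these tasks, if the algorithm must be one-sided;*

*(iii) $2L(\varepsilon)$ for the task (R).*

*The upper bounds hold without (3.2). For (R), $2L(\varepsilon)+c$ steps suffice for every $\gamma$.*

**Theorem 8** *For every $\kappa>1$ there is a constant $c$ such that the following holds for $\gamma\ge16$ on the problems in $\mathcal P(\kappa,\gamma)$ with $p=r=1$.*

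*(i) Let $\Theta\ge1$. An algorithm that always returns a stabilizing $K$ with $\|X_K\|\le\Theta\|X_*\|$ needs at least $L(1/\gamma)-c\log(\Theta\log\gamma)$ steps in the worst case. A one-sided algorithm needs at least $2L(1/\gamma)-c\log(\Theta\log\gamma)$ steps.*

*(ii) If $1/\gamma\le\varepsilon\le1/16$, each of the tasks (K) and (J) needs at least $2L(\varepsilon)-c\log\log(1/\varepsilon)$ steps in the worst case.*

By the upper bounds of Theorem 7, part (i) is sharp for fixed $\Theta\ge2$, and part (ii) is sharp for $\gamma=1/\varepsilon$, up to the doubly logarithmic terms.

## 4 The Two-Sided Galerkin-ADI Method

Throughout this section Assumption 1 holds with $\|C\|=1$. The matrix $A$ need not be symmetric.

### 4.1 Derivation of the Method

**Algorithm 1** Galerkin-ADI method

*Input:* $A$, $B$, $C$ and shifts $q_1,\dots,q_\ell$ as in Section 3.1.

1. Perform $\ell$ low-rank ADI steps for $(A^T,C^T)$, giving the factor $Z_C$.
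2. In the two-sided variant, use the same shifted matrices for $(A,B)$, giving $Z_B$.
3. Compute an orthonormal basis $V$ of the range of $[C^T\,|\,Z_C]$ (one-sided) or of $[C^T\,|\,Z_C\,|\,B\,|\,Z_B]$ (two-sided).
4. Compute the solution $Y\succeq0$ of the small CARE with data $(V^TAV,V^TB,CV)$.

*Output:* $X=VYV^T$ in factored form and $K=XB$.

For symmetric $A$, lines 1 and 2 together are $\ell$ steps with $p+r$ columns, which is also the block size of Newton-ADI. Forming $AV$ is one further step.

Let $\Pi=VV^T$, and set

$$\tilde A=\Pi A\Pi+(I-\Pi)A(I-\Pi),\qquad\Delta=A-\tilde A.$$

With the reflection $S=2\Pi-I$ we have $\tilde A=(A+SAS)/2$ and $\Delta=(A-SAS)/2$. Hence $\tilde A$ satisfies Assumption 1 and $\|\Delta\|\le\kappa$. The matrix $X$ is the exact stabilizing solution for $(\tilde A,B,C)$, whose quantities we mark by a tilde.

Write $R=(s-A)^{-1}$ and $\tilde R=(s-\tilde A)^{-1}$. Choose $\eta\in(0,1]$ with $\|\mathfrak F(A)\|\le\eta$ and $\|\mathfrak F(\tilde A)\|\le\eta$. Put

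$$\beta=\gamma\ \text{ (one-sided)},\qquad\beta=\gamma\eta\ \text{ (two-sided)}.$$

**Lemma 9** *We have*

$$\|X_*^{1/2}\Delta\|\le\kappa\eta\|X_*\|^{1/2},\qquad\|X^{1/2}\Delta\|\le\kappa\eta\|X\|^{1/2}, \tag{4.1}$$

$$\|C\tilde R\Delta RB\|_\infty\le\kappa\eta\beta,\qquad\|K^T\tilde R\Delta RB\|_\infty\le\kappa\eta\beta\,(3+\log(1/\eta)). \tag{4.2}$$

**Proof.** The range of $V$ contains $\mathcal K_{\varpi,\ell}(A^T,C^T)$. With $C_0=C\varpi(A)^{-1}$, this gives $C_0A^i\Delta=0$ for $i<\ell$. Hence $C_0\tilde A^i=C_0A^i$ for $i\le\ell$, and $C_0=C\varpi(\tilde A)^{-1}$. Therefore $Cg(F)\Delta=0$ for $F\in\{A,\tilde A\}$ whenever $g\varpi$ is a polynomial of degree less than $\ell$. The choice $g(\lambda)=(1-\theta(s)\mathfrak F(\lambda))/(s-\lambda)$ yields

$$C(s-F)^{-1}\Delta=\theta(s)\,C(s-F)^{-1}\mathfrak F(F)\Delta. \tag{4.3}$$

In the two-sided variant the same argument gives $\Delta RB=\theta\Delta R\,\mathfrak F(A)B$. In both variants we can thus write $\Delta RB=\Delta H$ with $\|H\|_\infty\le\beta$.

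Let $d=\Delta\xi$ with $\|\xi\|=1$. Multiply the Laplace transform of the optimal trajectory from $\mathfrak F(F)d$ by $\theta$. By (4.3), the result is a trajectory from $d$, and it has the same norm. This proves (4.1). Equation (4.3) also gives $\|C\tilde R\Delta\|_\infty\le\kappa\eta$, and hence the first bound in (4.2).

Since $KK^T=C^TC+\tilde A^TX+X\tilde A$ and $X\succeq0$, we have for every integer $j\ge0$

$$\int_j^\infty\|K^Te^{\tilde At}d\|^2dt\le\int_j^\infty\|Ce^{\tilde At}d\|^2dt\le\kappa^2\min\{\eta,e^{-j}\}^2,$$

where the bound with $\eta$ comes from (4.3). The Cauchy–Schwarz inequality on each interval $[j,j+1]$ gives

$$\int_0^\infty\|K^Te^{\tilde At}d\|\,dt\le\kappa\sum_{j\ge0}\min\{\eta,e^{-j}\}\le\kappa\eta\,(3+\log(1/\eta)).$$

This bounds $\|K^T\tilde R\Delta\|_\infty$ and completes the proof. □

### 4.2 Convergence

**Theorem 10** *Suppose that*

$$\delta:=\kappa\eta+\kappa\eta\beta\,(4+\log(1/\eta))\le1/4.$$

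*Then the feedback $K$ of Algorithm 1 stabilizes $(A,B)$, and*

$$\|X-X_*\|\le3\delta\|X_*\|,\qquad\|X_K-X_*\|\le9\delta^2\|X_*\|,\qquad\|K-K_*\|\le30\kappa\delta\log(4\gamma\kappa).$$

**Proof.** Let $\nu=\|X_*\|^{1/2}$ and $\delta_2=\delta-\kappa\eta$. Fix a unit vector $x$, and let $z_*$ and $\tilde z$ be the optimal trajectories from $x$ for $A$ and $\tilde A$.

*Solution error.* Since $R-\tilde R=\tilde R\Delta R$, (4.2) gives $\delta_G=\|G-\tilde G\|_\infty\le\delta_2/4$. By Duhamel's formula, $(\Psi-\tilde\Psi)x$ is the integral over $\tau\ge0$ of the functions $\Psi\Delta e^{\tilde A\tau}x$, each delayed by $\tau$. Delaying the corresponding optimal controls as well shows that

$$\|P((\Psi-\tilde\Psi)x,0)\|\le\int_0^\infty\|X_*^{1/2}\Delta e^{\tilde A\tau}x\|\,d\tau\le\kappa\eta\nu.$$

Thus (2.4) gives $\|z_*-\tilde z\|\le\kappa\eta\nu+\sqrt2\,\delta_G\|\tilde z\|$. Since $\|z_*\|\le\nu$ and $\delta\le1/4$, it follows that

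$$\|\tilde z\|\le\sqrt2\,\nu,\qquad\|z_*-\tilde z\|\le\delta\nu. \tag{4.4}$$

Together with (2.1), this proves the first bound.

*Stability.* Let $\psi_K=I+K^TRB$. By (4.2),

$$\|\psi_K-\tilde\psi\|_\infty+\delta_G\le\delta_2. \tag{4.5}$$

Since $\|\tilde\psi^{-1}\|_\infty\le1$, we obtain $\|\psi_K^{-1}\|_\infty\le4/3$. The identity $\det(s-A_K)=\det(s-A)\det\psi_K(s)$ now shows that $A_K$ is stable.

*Excess cost.* The Laplace transform of $\tilde z$ is $\mathcal Zx$, where

$$\mathcal Z=\begin{bmatrix}C\\-K^T\end{bmatrix}(s-\tilde A+BK^T)^{-1}=\begin{bmatrix}C\tilde R\\0\end{bmatrix}-\begin{bmatrix}\tilde G\\I\end{bmatrix}\tilde\psi^{-1}K^T\tilde R .$$

By (2.3) and (4.2), $\|\mathcal Z\Delta RB\|_\infty\le\delta_2$. The resolvent identity shows that $z_K-\tilde z$ has the transform $\mathcal Z\Delta Rx+\mathcal Z\Delta RB\hat u_K$. By (4.1) and (4.4), the first term has norm at most $\int_0^\infty\|X^{1/2}\Delta e^{A\tau}x\|d\tau\le\sqrt2\,\kappa\eta\nu$. Hence

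$$\|z_K-\tilde z\|\le\sqrt2\,\kappa\eta\nu+\delta_2\big(\sqrt2\,\nu+\|z_K-\tilde z\|\big),$$

so $\|z_K-\tilde z\|\le2\delta\nu$. The second bound follows from (4.4) and (2.2a).

*Feedback error.* Let $E=K-K_*$ and

$$D=\psi\psi_K^{-1}=I-E^TRB\psi_K^{-1}=I-E^T(s-A_K)^{-1}B.$$

On the imaginary axis, (2.3) and (4.5) give $\big|\|\psi_K\xi\|-\|\psi\xi\|\big|\le\delta\|\xi\|\le\delta\|\psi\xi\|$. Therefore $\|D^{-1}\|_\infty\le1+\delta$ and $\|D\|_\infty\le1/(1-\delta)$.

For $\lambda>0$ and a complex unit vector $\xi$, the function $g(s)=1+3\delta-\xi^HD(\lambda)^{-1}D(s)\xi$ has nonnegative real part in the right half plane, and $g(\lambda)=3\delta$. The Schwarz–Pick lemma gives $|g'(\lambda)|\le3\delta/\lambda$. The norm of a matrix is at most twice its numerical radius, so $\|D'(\lambda)\|\le8\delta/\lambda$.

At $T=4\gamma\kappa$ we have $\|I-D(T)\|\le\|E\|/(3\kappa)$. Consequently

$$\|I-D(1)\|\le8\delta\log T+\|E\|/(3\kappa).$$

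By (2.2b) and (1.2), $\|E^T(I-A_K)^{-1}\|\le3\delta/2$. Insert these bounds and $\|K\|\le\sqrt{2\kappa}$ into

$$E^T=E^T(I-A_K)^{-1}(I-A)+(I-D(1))K^T.$$

The result is $\|E\|\le3\kappa\delta+8\sqrt{2\kappa}\,\delta\log T+\|E\|/2$, which proves the last bound. □

### 4.3 Stability for Arbitrary Output Weight

Theorem 10 gives stability only when $\eta\beta$ is small. A small additional output in the directions of $B$ removes this restriction.

**Theorem 11** *Let $0<\varepsilon\le1$, and let $Q$ be an orthonormal basis of the range of $B$. Apply Algorithm 1 with $C^T$ replaced by $\check C^T=[C^T\,|\,\sqrt{\varepsilon/2}\,Q]$. If $\eta<\varepsilon/(8\kappa^3)$, then $X\succeq0$ is stabilizing and $\|\mathcal R(X)\|\le\varepsilon$, whatever the size of $B$.*

**Proof.** The residual of the modified equation is $\check{\mathcal R}=\Delta^TX+X\Delta$. Since $\|X\|\le\|\check C\|^2/2\le1$, the scale-invariant bound (4.1) gives $\|\check{\mathcal R}\|\le2\kappa\eta<\varepsilon/(4\kappa^2)$. Hence $\mathcal R(X)=\check{\mathcal R}-\frac\varepsilon2QQ^T$ has norm at most $\varepsilon$.

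Suppose that $A_Kv=\mu v$ with $\operatorname{Re}\mu\ge0$ and $\|v\|=1$. Write $v_1=QQ^Tv$ and $v_2=v-v_1$. From $v_2^HB=0$ we obtain $v_2^HAv_1=\mu\|v_2\|^2-v_2^HAv_2$. Taking real parts gives $\|v_2\|\le\kappa\|v_1\|$, so $\|v_1\|^2\ge1/(2\kappa^2)$. By (2.6),

$$v^H\check{\mathcal R}v=2\operatorname{Re}\mu\;v^HXv+\|\check Cv\|^2+\|K^Tv\|^2\ge\varepsilon/(4\kappa^2),$$

which is a contradiction. □

**Proof of the upper bounds in Theorem 7.** For symmetric $A$, both $A$ and $\tilde A$ are symmetric with spectrum in $[-\kappa,-1]$. Zolotarev's shifts allow $\eta=\min\{1,2\rho^{-\ell}\}$. Thus $\delta=O(\rho^{-\ell}+\ell\gamma\rho^{-2\ell})$ in the two-sided variant and $\delta=O(\ell\gamma\rho^{-\ell})$ in the one-sided variant.

By Theorem 10, the tasks (X), (K) and (J) are all solved once $30\kappa\delta\log(4\gamma\kappa)\le\varepsilon$. Solving for $\ell$ gives (i) and (ii). Theorem 11 gives (iii). □

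**Remark 12** *The numerical range of $\tilde A$ lies in that of $A$. By [7], Theorems 10 and 11 therefore apply to nonsymmetric $A$ with $\eta$ equal to $1+\sqrt2$ times the maximum of $|\mathfrak F|$ on this set, provided that this number is at most one.*

## 5 Lower Bounds

Fix an algorithm that uses at most $N$ steps, and put $M=N+6$. In this section $a\lesssim b$ means $a\le M^{c}b$, with $c$ depending only on $\kappa$. We construct pairs of problems that the algorithm cannot distinguish and that have no acceptable answer in common.

### 5.1 Indistinguishable Problems

The first lemma is a resisting oracle argument in the style of Nemirovsky [14].

**Lemma 13** *Let $(A_1,B_1,C_1)\in\mathcal P(\kappa,\gamma)$. There are a real polynomial $\varpi$ of degree at most $N$, without zeros in $[-\kappa,-1]$, and a problem that in suitable orthonormal coordinates reads*

$$A=\operatorname{diag}(A_1,-I_m),\qquad B=\begin{bmatrix}B_1\\0\end{bmatrix},\qquad C=[C_1\ \ 0],$$

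*such that the real and imaginary parts of all columns submitted or received lie in*

$$\mathcal S=\mathcal K_{\varpi,N}(A_1,[B_1\,|\,C_1^T])\oplus\mathbb R^m.$$

*For a one-sided algorithm, $B_1$ can be omitted from the definition of $\mathcal S$.*

**Proof.** Let $m$ bound the total number of submitted columns. We build the isometry $U$ from our coordinates to those of the algorithm while it runs. Initially $U$ is the identity on the span of the columns of $B$ and $C^T$.

Suppose a submitted column has a component orthogonal to the current range of $U$. We then map an unused one of the last $m$ unit vectors to the direction of this component. After treating all columns, we compute the result in our coordinates, extend $U$ isometrically to its real and imaginary parts, and return its image. The unused unit vectors are eigenvectors of the symmetric matrix $A$, so they stay orthogonal to the domain of $U$. At the end we extend $U$ to an orthogonal matrix.

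The first components of all these vectors are sums of rational functions of $A_1$ applied to columns of $B_1$ and $C_1^T$. For a one-sided algorithm only $C_1^T$ occurs. A real shift multiplies the common denominator by $\lambda+q$, a nonreal shift multiplies it by $(\lambda+q)(\lambda+\bar q)$, and a product leaves it unchanged. In each case the numerator degree grows by at most the number of steps counted. □

We may replace $\mathcal S$ by any larger subspace. Let $\Pi$ now denote the orthogonal projector onto $\mathcal S$, and let $S=2\Pi-I$. The algorithm gives the same output if $A$ is replaced by either of the following matrices:

- the reflected matrix $SAS$;
- $A+\Delta$, where $\Delta=\Delta^T$ vanishes on $\mathcal S$ and the spectrum of $A+\Delta$ lies in $[-\kappa,-1]$.

If $\mathcal S$ contains the columns of $B$ and $C^T$, the reflected problem has the solution $SX_*S$ and the feedback $SK_*$.

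**Lemma 14** *Let $\mathcal S$ contain the columns of $B$ and $C^T$. If $K$ solves (K) or (J) for both $A$ and $SAS$, then*

$$\min\{\sigma_r(\Pi K_*),\|(I-\Pi)K_*\|\}\le\sqrt\kappa\,\varepsilon\|C\|,$$

*where $\sigma_r$ is the $r$-th largest singular value.*

**Proof.** Let $\xi$ be a unit vector with $K^T\xi=0$. For (K) we have $\|K_*^T\xi\|\le\varepsilon\|C\|$. For (J), (2.2b) gives

$$\|K_*^T\xi\|^2=-2\xi^T(X_K-X_*)A\xi\le\kappa\varepsilon^2\|C\|^2.$$

The same bounds hold for $SK_*$. Since $\ker K^T$ has codimension at most $r$, we obtain $\sigma_{r+1}([K_*\,|\,SK_*])\le\sqrt{2\kappa}\,\varepsilon\|C\|$. The nonzero singular values of this matrix are those of $\sqrt2\,\Pi K_*$ together with those of $\sqrt2(I-\Pi)K_*$. □

### 5.2 Test Frequencies

We next fix $M$ frequencies such that any choice of shifts resolves at least one of them poorly.

Let $t_0=\min\{1,\kappa-1\}/(4M)$. Choose $\lambda_1,\dots,\lambda_M\in[1+t_0,\kappa-t_0]$ to maximize $\prod_{i<j}|\lambda_i-\lambda_j|/(\lambda_i+\lambda_j)$, and put $A_o=-\operatorname{diag}(\lambda_i)$. Let $\Gamma$ be the boundary of the set

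$$\{s:\operatorname{Re}s\ge1/(2M),\ |s|\le2M\kappa\}.$$

Choose $s_1,\dots,s_M\in\Gamma$ to maximize $|\det[(s_j+\lambda_i)^{-1}]_{i,j}|$.

**Lemma 15** *For a unit vector $w\in\mathbb R^M$, let $\varphi(s)=w^T(s-A_o)^{-1}\mathbf 1$.*

*(i) There is a rational function $\varphi^\#$, bounded in the right half plane and with $|\varphi^\#|=|\varphi|$ on the imaginary axis, such that $|\varphi^\#(\lambda_i)|\gtrsim\rho^{-N}$ for some $i$.*

*(ii) For some $j$ we have $|\varphi(s_j)|\gtrsim\|\varphi\|_\infty\gtrsim\rho^{-N}$.*

**Proof.** (i) Let $\vartheta(s)=\prod_i(s-\lambda_i)/(s+\lambda_i)$, and let $\vartheta_i$ be this product without its $i$-th factor. Take $\varphi^\#(s)=\varphi(-s)\vartheta(s)$, so that

$$|\varphi^\#(\lambda_i)|=|w_i|\,|\vartheta_i(\lambda_i)|/(2\lambda_i).$$

By the choice of the nodes, $|\vartheta_i(\lambda_i)|$ is the maximum of $|\vartheta_i|$ on $[1+t_0,\kappa-t_0]$. Apply (3.1) to this interval. Since $\rho$ depends smoothly on $\kappa$ and $t_0=O(1/M)$, the maximum is $\gtrsim\rho^{-N}$. It remains to choose $i$ with $|w_i|\ge M^{-1/2}$.

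(ii) The second inequality follows from (i) and the maximum principle. On $\Gamma$ we have

$$\Big|\frac{s+\lambda_i}{s-\lambda_i}\Big|^2=1+\frac{4\lambda_i\operatorname{Re}s}{|s-\lambda_i|^2}\le1+\frac8M,$$

so $|1/\vartheta|\le e^4$ there. The function $\varphi/\vartheta$ is analytic outside $\Gamma$ and vanishes at infinity. Evaluating it on the imaginary axis gives $\|\varphi\|_\infty\le e^4\max_\Gamma|\varphi|$. Finally, Cramer's rule and the choice of the $s_j$ give $\max_\Gamma|\varphi|\le\sum_j|\varphi(s_j)|$. □

Each $-s_j$ can be made an optimal closed-loop pole by an input of moderate size. Fix distinct numbers $\alpha_1=1,\alpha_2,\alpha_3,\alpha_4\in[1,\kappa]$, and put $A_a=-\operatorname{diag}(\alpha_i)$.

**Lemma 16** *For each $j$ there are $b_j\in\mathbb R^4$ and $v_j\in\mathbb C^4$ with $\|b_j\|,\|v_j\|\lesssim1$ such that the optimal trajectory of $(A_a,b_j,\mathbf 1^T)$ from $v_j$ is $y=u=e^{-s_jt}$. Here trajectories are extended complex-linearly.*

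**Proof.** The real odd polynomial

$$f(s)=s\,\frac{s_j^2+|s_j|^2+\bar s_j^2-s^2}{|s_j|^2(s_j+\bar s_j)}$$

satisfies $f(s_j)=1$ and has coefficients of modulus $\lesssim1$. Let $g$ be the remainder of $-f(s)\prod_i(s+\alpha_i)$ modulo $(s^2-s_j^2)(s^2-\bar s_j^2)$. Then $G(s)=g(s)/\prod_i(s+\alpha_i)$ satisfies $G(-s_j)=1$ and $G(s_j)=-1$. Its residues form a vector $b_j$ with $\|b_j\|\lesssim1$ and $G(s)=\mathbf 1^T(s-A_a)^{-1}b_j$.

Take $v_j=(-s_j-A_a)^{-1}b_j$, whose norm is at most $2\|b_j\|$. From this state the input $u=e^{-s_jt}$ produces the output $y=G(-s_j)u=u$. It is optimal because $\mathbb F^*y=G(s_j)y=-u$. □

### 5.3 Proof of the Lower Bounds in Theorem 7

*The problem.* Let $(A_1,B_1,C_1)$ be the direct sum over $j=1,\dots,M$ of the single-input, single-output systems

$$\operatorname{diag}(A_a,A_o,A_d),\qquad\begin{bmatrix}b_j\\0\\h\mathbf 1\end{bmatrix},\qquad[\,\mathbf 1^T\ \ \mathbf 1^T\ \ 0\,]. \tag{5.1}$$

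The second block is observed but not driven, and the third is driven but not observed. For (i) and (iii) we take $A_d=A_o$. For (ii), $A_d$ is diagonal with five fixed distinct eigenvalues in the middle half of $[-\kappa,-1]$. The number $h$ will be $0$ or $\gamma/(2M+8)$.

We may assume $N=O(\Lambda)$, since otherwise the bounds hold trivially. If the constant in (3.2) is large enough, $\gamma$ and $1/\varepsilon$ then exceed every power of $M$ needed below. In particular, the problem lies in $\mathcal P(\kappa,\gamma)$. Note also that $\|C\|\lesssim1$ and $\|X_*\|\lesssim1$.

Apply Lemma 13, and let $\mathcal V=\mathcal K_{\varpi,N}(A_o,\mathbf 1)$. Enlarge $\mathcal S$ to the direct sum of $\mathbb R^m$ and one space for each summand. This space is $\mathbb R^4\oplus\mathcal V\oplus\mathcal V$ for (i) and (iii), and $\mathbb R^4\oplus\mathcal V\oplus\{0\}$ for (ii).

The spaces $\mathcal V$ and $(\alpha_i-A_o)^{-1}\mathcal V$, $i=1,\dots,4$, all lie in $\mathcal K_{\varpi_1,N+4}(A_o,\mathbf 1)$ with $\varpi_1(\lambda)=\varpi(\lambda)\prod_i(\alpha_i-\lambda)$. The dimension of this space is at most $N+5<M$, so there is a unit vector $w$ orthogonal to it. Since $\mathbf 1\in\mathcal V$, the function $\varphi$ of Lemma 15 satisfies

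$$\varphi(\alpha_i)=0,\qquad i=1,\dots,4. \tag{5.2}$$

Fix $j$ as in Lemma 15(ii). We regard $w$ as a vector in the second block of summand $j$. We regard $v=v_j$ and the unit vectors $e_1,\dots,e_4$ as vectors in its first block.

*The term in $\varepsilon$.* This part concerns (i) and (iii). Take $h=0$. By Lemma 16 and (2.1), $w^TX_*v=\varphi(s_j)$. Since $Sv=v$ and $Sw=-w$,

$$\|X_*-SX_*S\|\ge2|\varphi(s_j)|/\|v\|\gtrsim\rho^{-N}.$$

The output must be acceptable for both $A$ and $SAS$. For (X) this gives

$$\varepsilon\gtrsim\rho^{-N}. \tag{5.3}$$

Here $\|B\|\|C\|\lesssim1$, so Lemma 4 gives (5.3) for (R) as well.

For some $i$ we have $|w^TX_*e_i|\gtrsim\rho^{-N}$. The vector $(\alpha_i-A)^{-1}w$ has norm at most one and is orthogonal to $\mathcal S$. Hence the first identity of Lemma 3, applied in summand $j$, gives $\|(I-\Pi)K_*\|\gtrsim\rho^{-N}$.

The columns of $\Pi K_*$ lie in different summands. The optimal control from $v_l$ has initial value one, so column $l$ has norm at least $1/\|v_l\|$. Thus $\sigma_r(\Pi K_*)\gtrsim1$, and Lemma 14 gives (5.3) for (K) and (J). This proves the lower bound $2L(\varepsilon)-O(\log\Lambda)$ for all four tasks.

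*The term in $\gamma$.* Repeat the construction with $h=\gamma/(2M+8)$. We choose a unit vector $w_d$ in the third block of summand $j$ and set $\varphi_d(s)=w_d^T(s-A_d)^{-1}\mathbf 1$.

For (i), $w_d$ is a copy of $w$, so that $\varphi_d=\varphi$. For (ii), we choose it such that $\varphi_d$ is a nonzero multiple of $\prod_i(s-\alpha_i)/\det(s-A_d)$. In both cases $w_d\perp\mathcal S$, $\varphi_d(\alpha_i)=0$ and

$$|\varphi(s_j)\varphi_d(s_j)|\gtrsim\|\varphi\|_\infty\|\varphi_d\|_\infty\gtrsim\rho^{-aN}, \tag{5.4}$$

where $a=2$ for (i) and $a=1$ for (ii).

For $0<t\le t_0$, couple the two blocks by setting

$$A'=A+\Delta,\qquad\Delta=t(ww_d^T+w_dw^T). \tag{5.5}$$

The spectrum stays in $[-\kappa,-1]$, and the algorithm cannot distinguish $A'$ from $A$. Eliminating the two coupled blocks shows that the transfer function of summand $j$ changes by

$$G'-G=\frac{ht\,\varphi\varphi_d}{1-t^2m_om_d},\qquad m_o=w^T(s-A)^{-1}w,\quad m_d=w_d^T(s-A)^{-1}w_d. \tag{5.6}$$

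Here $\|m_o\|_\infty,\|m_d\|_\infty\le1$. With $d=ht\|\varphi\|_\infty\|\varphi_d\|_\infty$, we obtain $\|G'-G\|_\infty\le2d$ and $|(G'-G)(s_j)|\gtrsim d$.

On the first block we have $\Psi'=\Psi$, so (2.5) bounds a real quadratic form there. Extend this form bilinearly and evaluate it at $v$. By Lemma 16,

$$\Big|\,v^T(X_*'-X_*)v-\frac{(G'-G)(s_j)}{s_j}\Big|\lesssim d^2.$$

Hence $|v^T(X_*'-X_*)v|\ge M^{-c_1}d-M^{c_1}d^2$ for some $c_1$ depending only on $\kappa$. Take the largest $t\le t_0$ for which $d\le M^{-2c_1}/2$. By (5.4),

$$|v^T(X_*'-X_*)v|\gtrsim d\gtrsim\min\{1,\gamma\rho^{-aN}\}. \tag{5.7}$$

Thus (X) requires $\varepsilon\gtrsim d$.

By (1.1), the entries of $X_*$ in the first block are $(1-k_ik_l)/(\alpha_i+\alpha_l)$, where $k_i\in[-1,1]$ are the corresponding entries of the feedback. The same holds for $X_*'$. Therefore (5.7) implies $|k_i-k_i'|\gtrsim d$ for some $i$, and (K) requires $\varepsilon\gtrsim d$.

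For (J), start both systems from this $e_i$. By (5.2) and (5.6), $G'(\alpha_i)=G(\alpha_i)$. The numbers $\psi(\alpha_i)$ and $\psi'(\alpha_i)$ are positive, and $\psi(\alpha_i)\le(1+\|G\|_\infty^2)^{1/2}\lesssim1$. Lemma 3 therefore gives

$$|\hat u_*(\alpha_i)-\hat u_*'(\alpha_i)|=\frac{|k_i-k_i'|}{2\alpha_i}\Big(\frac1{\psi(\alpha_i)}+\frac1{\psi'(\alpha_i)}\Big)\gtrsim d.$$

Now let $K$ stabilize both systems. The vector $(\alpha_i-A_K)^{-1}e_i$ lies in the span of $e_i$ and the columns of $(\alpha_i-A)^{-1}B$. Since $\varphi_d(\alpha_i)=0$, it is annihilated by $\Delta$. The two closed-loop controls therefore satisfy

$$\hat u_K(\alpha_i)=\hat u_K'(\alpha_i). \tag{5.8}$$

By (2.2a) and (1.2), the task (J) also requires $\varepsilon\gtrsim d$.

By (3.2), the minimum in (5.7) cannot equal one. Hence $\varepsilon\gtrsim\gamma\rho^{-aN}$, that is,

$$N\ge\frac2a\big(L(\varepsilon)+L(1/\gamma)\big)-O(\log\Lambda).$$

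This proves (ii) and, together with (5.3), it proves (i). □

### 5.4 Proof of Theorem 8

(i) A large gain makes the optimal cost small for a minimum phase system, but not in general [11]. We show that the algorithm cannot tell which situation it faces.

Use a single system (5.1), with $h=\gamma/(2M+8)$ and with $b_j$ replaced by $be_1$, where $b=8\Theta\|C\|^2$. Choose $A_d$, $w$, $w_d$ and $a$ as in Section 5.3, according to whether the algorithm is one-sided, and take $t=t_0$ in (5.5). We claim that

$$\gamma\rho^{-aN}\le(M\Theta)^{c}. \tag{5.9}$$

If the system is not in $\mathcal P(\kappa,\gamma)$, then $\gamma\le2b\|C\|$ and (5.9) holds. Assume therefore that it is.

The unperturbed transfer function is $G=b/(s+1)$. The control $u=-y$ gives

$$\hat y=\frac{s+1}{s+1+b}\,C(s-A)^{-1}x .$$

Since $\|(s+1)(s-A)^{-1}\|_\infty\le1$, it follows that $\|X_*\|\le\|C\|^2/b$. The returned feedback thus has $\|X_K\|\le1/8$.

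For its trajectory from $e_1$, (1.2) gives $|\hat y(1)|\le1/4$. Since $\hat y(1)=(1+b\hat u_K(1))/2$, we have $|\hat u_K(1)|\ge1/(2b)$. By (5.8), the same bound holds for $\hat u_K'(1)$. Using (1.2) and (2.3) for the perturbed system, we find

$$\frac{\psi'(1)}{\sqrt2\,b}\le\|(\mathbb F'u_K',u_K')\|\le\|X_K'\|^{1/2}+\|\Psi'e_1\|\le\sqrt\Theta\,\|C\|+1.$$

Hence $\psi'(1)\lesssim\Theta^{3/2}$. The function $\log|\psi'|$ is nonnegative and harmonic in the right half plane. Harnack's inequality gives $\psi'(\lambda)\le\psi'(1)^\kappa$ for $\lambda\in[1,\kappa]$.

On the imaginary axis, (5.6) and (2.3) give

$$\tfrac12ht_0|\varphi\varphi_d|\le|G'-G|\le(1+b)|\psi'|.$$

Replace $\varphi$ by the function $\varphi^\#$ of Lemma 15. Replace $\varphi_d$ by $\varphi^\#$ if $a=2$, and replace its factors $s-\alpha_i$ by $s+\alpha_i$ if $a=1$. The moduli on the axis are unchanged. Since $\psi'$ has no zeros in the right half plane, the resulting inequality extends there by the maximum principle.

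At the point $\lambda_i$ of Lemma 15(i) this gives $\gamma\rho^{-aN}\lesssim\Theta\,\psi'(\lambda_i)$, which proves (5.9). We may assume $N=O(\log\gamma)$, and taking logarithms finishes the proof of (i).

(ii) Let $\theta$ be Zolotarev's function of degree $N+1$, with zeros $\mu_i$, and put $\theta_i(s)=\theta(s)(s+\mu_i)/(s-\mu_i)$. Away from the zeros of $\theta_i$, the function $\log|\theta_i(s)|$ is concave in $\log s$ for $s>0$. Indeed, it is a sum of translates of $\log|\tanh(\cdot/2)|$.

At the two extremal points next to $\mu_i$ we have $|\theta_i|\ge\eta_{N+1}$, so also $|\theta_i(\mu_i)|\ge\eta_{N+1}$. The residue $-2\mu_i/\theta_i(\mu_i)$ of $\theta$ at $-\mu_i$ therefore has modulus $\lesssim\rho^N$.

Let $-A_0$ be the diagonal matrix of all zeros and extremal points of $\theta$ in $[1,\kappa]$. Choose the vector $b$ such that

$$G(s)=\mathbf 1^T(s-A_0)^{-1}b=\tfrac23(1-\theta(s)),$$

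and put $h=\max_i|b_i|\lesssim\rho^N$. Consider

$$A_1=\operatorname{diag}(A_0,A_0),\qquad B_1=\begin{bmatrix}b\\h\mathbf 1\end{bmatrix},\qquad C_1=[\,\mathbf 1^T\ \ 0\,].$$

If this problem is not in $\mathcal P(\kappa,\gamma)$, then $1/\varepsilon\le\gamma\lesssim\rho^N$, which is (5.3). Otherwise apply Lemma 13.

By (2.3), $\psi=(4-\theta)/3$. The feedback vanishes on the second block. By Lemma 3, its entries on the first block are the values of

$$\frac G\psi=\frac12-\frac{3\theta}{2(4-\theta)}$$

at the diagonal entries of $-A_0$. They are positive and equal $1/2$ at the zeros of $\theta$, so $\|\Pi K_*\|\ge|CK_*|/\|C\|\gtrsim1$.

Apart from its last $m$ entries, $\Pi K_*$ has the form $(g_1(A_0)\mathbf 1+g_2(A_0)b,\ hg_2(A_0)\mathbf 1)$, where $g_1\varpi$ and $g_2\varpi$ are polynomials of degree at most $N$. Let $e=\|(I-\Pi)K_*\|$. By the choice of $h$, each entry of $g_1(A_0)\mathbf 1$ is within $2e$ of the corresponding entry of $K_*$.

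If $2e<0.3\,\eta_{N+1}$, then $g_1-1/2$ alternates strictly in sign at $N+2$ points of $[-\kappa,-1]$. This is impossible, because it has no pole there and its numerator has degree at most $N$. Hence $e\gtrsim\rho^{-N}$, and Lemma 14 gives (5.3). Taking logarithms proves (ii). □

## 6 Conclusions

For a symmetric stable system matrix and under (3.2), we have determined the worst-case number of ADI steps for the CARE, up to a doubly logarithmic term. A stabilizing approximation that passes the usual residual test costs as many steps as two Lyapunov equations, whatever the output weight. Any constant-factor guarantee on the closed-loop cost, however, requires a number of steps that grows like $\log\gamma$. Step counts that stay flat in $\gamma$, as observed in [6], can therefore come with such a guarantee only on more special classes of problems. For $\gamma\ge1/\varepsilon$, including $B$ among the right-hand sides halves the leading term of the optimal count.

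The results concern exact arithmetic and count block solves rather than individual right-hand sides. We report no numerical experiments. The lower bounds do not cover randomized algorithms, and for nonsymmetric dissipative matrices we have proved only upper bounds. For fixed $p$ and $r$, Theorem 8 settles the regimes of fixed accuracy and of $\gamma=1/\varepsilon$ for the task (J). The full dependence on both parameters remains open in that case.
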